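\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,bm}
\usepackage[margin=1.4in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bbr}{\mathbb R}
\newcommand{\bbe}{\mathbb E}
\newcommand{\bbp}{\mathbb P}
\newcommand{\bbw}{\mathbf w}
\newcommand{\bbu}{\mathbf u}
\newcommand{\bbv}{\mathbf v}
\newcommand{\bbx}{\mathbf x}
\newcommand{\cS}{\mathcal S}
\DeclareMathOperator{\essinf}{ess\,inf}
\DeclareMathOperator{\esssup}{ess\,sup}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\title[Error estimate for a constrained CBO algorithm]{A short proof of the error estimate for a Constrained Consensus Based Optimization algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

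\begin{document}

\begin{abstract}
We give a short, self-contained proof of the error estimate of Bae, Ha, Kang, Lim, Min and Yoo for the predictor-corrector Consensus Based Optimization (CBO) algorithm on a closed convex set. Their theorem bounds the essential infimum of the objective at the consensus state by its initial value, up to an error $E(\beta)$ that vanishes as the inverse temperature $\beta$ tends to infinity. Our proof conditions on the event that all particles start near one point. It needs no exponential functional, no Laplace principle and no martingale convergence theorem. It gives $E(\beta)=0$ for every $\beta$, every upper semicontinuous objective and every initial law on the feasible set.
\end{abstract}

\maketitle

\section{Introduction}

Consensus based optimization \cite{P-T-T-M, C-C-T-T, C-J-L-Z} searches for the minimum of a function $L$ with a population of particles. Each particle drifts, with noise, toward an average of the population formed with the weights $e^{-\beta L}$. Only values of $L$ are required, so the method is suited to non-smooth and non-convex problems. Bae, Ha, Kang, Lim, Min and Yoo \cite{B-H-K} adapted it to convex constraints by projecting after each step. Their main theorem, recalled below as Theorem \ref{T2.1}, estimates the essential infimum of $L$ at the common limit $\bbw_\infty$ of the particles.

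In this paper, we derive that theorem from two facts. First, the expected distance that a particle ever travels is at most a constant times the initial spread of the population. Second, with positive probability all particles start as close as we like to a prescribed point in the support of the initial law. Hence $\bbw_\infty$ falls near that point with positive probability, which is what a bound on an essential infimum requires.

Estimates of this type for finitely many particles are due to Ha, Jin and Kim \cite{H-J-K2, H-J-K}, following the mean-field analysis in \cite{C-C-T-T}. After constructing $\bbw_\infty$, they bound the change of $\frac1N\sum_i e^{-\beta L(\bbw_n^i)}$ along the dynamics, absorb the total loss by a smallness condition on the initial data, and apply Laplace's principle. The same route is taken in \cite{B-H-K} and, for related algorithms, in \cite[Theorem 5.1]{W-W-B}, \cite[Theorem 3.8]{B-H-M} and \cite[Theorem 4.3]{H-H-K}. The variant in \cite[Appendix A]{H-J-K} avoids Laplace's principle but keeps a joint condition on $\beta$ and the initial data.

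Our construction of $\bbw_\infty$ condenses known arguments. The contraction of pairwise differences comes from \cite{H-J-K, B-H-K}, and the summation of increments from \cite{K-H-J-K, B-H-K}. Bounding the weights by one and using monotone convergence appear in \cite[Section 3]{H-H-K}. What we add is the observation that this construction already contains the error estimate, once it is read as stability in probability of the consensus states, in the classical sense of \cite{Ku}. The closest idea we know is that of Byeon, Ha and Won \cite[Theorem 1.1(3)]{B-H-W}. They replace the weighted average by the best particle, so that the best value never increases and one well-placed initial particle suffices. That monotonicity is not available for finite $\beta$, and we localize the whole population instead.

\vspace{0.2cm}
Section \ref{sec:2} recalls the algorithm and the theorem of \cite{B-H-K}. Section \ref{sec:3} contains the complete proof, followed by a comparison with the original one. Section \ref{sec:4} records the consequence for portfolio selection.

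\vspace{0.3cm}
\noindent Notation: We write $[N]=\{1,\dots,N\}$ and $\mathbf 1=(1,\dots,1)\in\bbr^d$. The Euclidean norm is $\|\cdot\|$ and the entrywise product is $\odot$. The support of the law of a random vector $\bbv$ is $\supp\bbv$. Essential infima are taken over the underlying probability space.

\section{Projected CBO Algorithm on a convex set}\label{sec:2}

Let $\cS\subset\bbr^d$ be nonempty, closed and convex, and let $\Pi$ be the nearest-point projection onto $\cS$. Let $L:\bbr^d\to\bbr$ be a Borel function; an objective given only on $\cS$ can be extended as $L\circ\Pi$. For positive parameters $\lambda,\sigma,h,\beta$, the algorithm of \cite{B-H-K} is
\begin{equation}\label{CBO}
\begin{cases}
\displaystyle \bbw^i_{n+1}=\Pi\Big[\bbw_n^i-\lambda h(\bbw^i_n-\bar\bbw_n)+\sigma\sqrt h\,(\bbw_n^i-\bar\bbw_n)\odot\eta_n\Big],\quad n\ge0,\ i\in[N],\\[8pt]
\displaystyle \bar\bbw_n=\frac{\sum_{j=1}^N\bbw^j_n\,e^{-\beta L(\bbw^j_n)}}{\sum_{j=1}^N e^{-\beta L(\bbw^j_n)}}.
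\end{cases}
\end{equation}
All particles share the noise $\eta_n=(\eta_n^1,\dots,\eta_n^d)$. Each $\eta_n^l$ has mean zero and variance one, and is independent of
\[
\mathcal F_n:=\sigma\big(\bbw_k^i:\ k\le n,\ i\in[N]\big).
\]
We write $\bbe_n$ for $\bbe[\,\cdot\mid\mathcal F_n]$. It will be applied only to nonnegative variables, so no integrability of the initial data is needed. As in \cite[(3.1)]{B-H-K}, the parameters satisfy
\begin{equation}\label{par}
2\lambda>\sigma^2,\quad 0<h<\frac{2\lambda-\sigma^2}{\lambda^2},\qquad\mbox{that is,}\qquad m:=2\lambda-\lambda^2h-\sigma^2>0.
\end{equation}

The statement to be proved is the following.

\begin{theorem}[{\cite[Theorems 3.5 and 3.6]{B-H-K}}]\label{T2.1}
Under \eqref{par}, all particles converge almost surely to a common random vector $\bbw_\infty$. Assume in addition that:
\begin{enumerate}
\item $L$ is bounded and $C_L$-Lipschitz, with infimum $L^*$;
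\item the $\bbw_0^i$ are independent copies of an $\cS$-valued random vector $\bbw_{in}$, and for some $0<\varepsilon<1$,
\begin{equation}\label{small}
(1-\varepsilon)\,\bbe\big[e^{-\beta L(\bbw_{in})}\big]\ge\frac{d-1}{d}\cdot\frac{\beta C_Le^{-\beta L^*}(\lambda h+\sigma\sqrt h)}{1-e^{-hm/2}}\sqrt{2\Var(\bbw_{in})},
\end{equation}
where $\Var(\bbw_{in})=\bbe\|\bbw_{in}-\bbe\bbw_{in}\|^2$.
\end{enumerate}
Then, for some function $E$ with $E(\beta)\to0$ as $\beta\to\infty$,
\begin{equation}\label{goal}
\essinf L(\bbw_\infty)\le\essinf L(\bbw_{in})+E(\beta).
\end{equation}
If $\supp\bbw_{in}$ contains a global minimizer, then $\essinf L(\bbw_\infty)\le L^*+E(\beta)$.
\end{theorem}

The bound on $h$ and the condition $\bbw_{in}\in\cS$ are implicit in \cite[Theorem 3.6]{B-H-K}. Both are used in the proof given there, and neither can be omitted (see Remark \ref{R3.5}).

\section{Consensus and Error Estimate on a Convex Domain}\label{sec:3}

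We put $\xi_n:=\lambda h\mathbf 1-\sigma\sqrt h\,\eta_n$, so that \eqref{CBO} becomes
\begin{equation}\label{step}
\bbw_{n+1}^i=\Pi\big[\bbw_n^i-\xi_n\odot(\bbw_n^i-\bar\bbw_n)\big].
\end{equation}
We define $a,q>0$ by
\[
a^2:=\bbe\big[(\xi_n^l)^2\big]=\lambda^2h^2+\sigma^2h,\qquad q^2:=\bbe\big[(1-\xi_n^l)^2\big]=1-hm.
\]
Condition \eqref{par} says exactly that $q<1$. We begin with two standard facts.

\begin{lemma}\label{L3.1}
\emph{(i)} For $\bbu,\bbv\in\bbr^d$, we have $\|\Pi\bbu-\Pi\bbv\|\le\|\bbu-\bbv\|$.

\noindent\emph{(ii)} For an $\mathcal F_n$-measurable random vector $\bbv$, we have
\[
\bbe_n\|\xi_n\odot\bbv\|\le a\|\bbv\|\quad\mbox{and}\quad\bbe_n\|(\mathbf 1-\xi_n)\odot\bbv\|\le q\|\bbv\|.
\]
\end{lemma}

\begin{proof}
(i) Convexity of $\cS$ gives $(\bbu-\Pi\bbu)\cdot(\Pi\bbv-\Pi\bbu)\le0$, and the same with $\bbu,\bbv$ exchanged. Adding the two gives $\|\Pi\bbu-\Pi\bbv\|^2\le(\bbu-\bbv)\cdot(\Pi\bbu-\Pi\bbv)$, and we apply the Cauchy--Schwarz inequality.

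(ii) By Jensen's inequality and independence,
\[
\big(\bbe_n\|\xi_n\odot\bbv\|\big)^2\le\sum_{l=1}^d(v^l)^2\,\bbe\big[(\xi_n^l)^2\big]=a^2\|\bbv\|^2.
\]
The same computation applies to $\mathbf 1-\xi_n$.
\end{proof}

\begin{theorem}[Emergence of a consensus state near the initial data]\label{T3.2}
Assume \eqref{par}, and put $K:=a/(1-q)$. For arbitrary initial data, all particles converge almost surely to a common limit $\bbw_\infty\in\cS$, and
\begin{equation}\label{near}
\bbe_0\|\bbw_\infty-\Pi\bbw_0^1\|\le K\sum_{j=1}^N\|\bbw_0^j-\bbw_0^1\|.
\end{equation}
\end{theorem}

\begin{proof}
Let $D_n:=\sum_j\|\bbw_n^j-\bbw_n^1\|$. Since $\bar\bbw_n$ is a convex combination of the particles, $\|\bbw_n^1-\bar\bbw_n\|\le D_n$. By \eqref{step} and Lemma \ref{L3.1},
\begin{align*}
\bbe_nD_{n+1}&\le\sum_{j=1}^N\bbe_n\|(\mathbf 1-\xi_n)\odot(\bbw_n^j-\bbw_n^1)\|\le qD_n,\\
\bbe_n\|\bbw_{n+1}^1-\Pi\bbw_n^1\|&\le\bbe_n\|\xi_n\odot(\bbw_n^1-\bar\bbw_n)\|\le aD_n.
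\end{align*}
The first line gives $\bbe_0D_n\le q^nD_0$. Summing over $n$, we obtain
\[
\bbe_0\sum_{n\ge0}D_n\le\frac{D_0}{1-q},\qquad\bbe_0\sum_{n\ge0}\|\bbw_{n+1}^1-\Pi\bbw_n^1\|\le KD_0,
\]
so both series are finite almost surely. As $\Pi\bbw_n^1=\bbw_n^1$ for $n\ge1$, the second series is the length of the path $\Pi\bbw_0^1,\bbw_1^1,\bbw_2^1,\dots$ in the closed set $\cS$. This path therefore has a limit $\bbw_\infty\in\cS$, which satisfies \eqref{near}. Since $D_n\to0$, the other particles have the same limit.
\end{proof}

\begin{theorem}[Error estimate]\label{T3.3}
Assume \eqref{par}. Let $L$ be upper semicontinuous, and let the $\bbw_0^i$ be independent copies of a random vector $\bbw_{in}$ in $\bbr^d$. Then, for every $\beta>0$,
\begin{equation}\label{main}
\essinf L(\bbw_\infty)\le L(\Pi\bbx)\quad\mbox{for all }\bbx\in\supp\bbw_{in}.
\end{equation}
Consequently:
\begin{enumerate}
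\item if $\bbw_{in}\in\cS$ almost surely, then $\essinf L(\bbw_\infty)\le\essinf L(\bbw_{in})$;
\item if $\supp\bbw_{in}$ contains a minimizer $\bbw^*$ of $L$ on $\cS$, then $\essinf L(\bbw_\infty)=L(\bbw^*)$.
\end{enumerate}
In particular, Theorem \ref{T2.1} holds with $E\equiv0$ and without \eqref{small}.
\end{theorem}

\begin{proof}
Let $c:=\essinf L(\bbw_\infty)$. The set $F:=\{L\ge c\}$ is closed, and $\bbw_\infty\in F$ almost surely. Fix $\bbx\in\supp\bbw_{in}$ and $r>0$. The event
\[
A:=\big\{\|\bbw_0^i-\bbx\|<r\ \mbox{ for all }i\in[N]\big\}\in\mathcal F_0
\]
has probability $\bbp(\|\bbw_{in}-\bbx\|<r)^N>0$. On $A$, we have $\|\Pi\bbw_0^1-\Pi\bbx\|\le r$, and the right side of \eqref{near} is at most $2NKr$. Hence
\[
\dist(\Pi\bbx,F)\le\bbe\big[\|\bbw_\infty-\Pi\bbx\|\ \big|\ A\big]\le(1+2NK)\,r.
\]
Letting $r\to0$ gives $\Pi\bbx\in F$, which is \eqref{main}.

Assertion (1) follows because, almost surely, $\bbw_{in}\in\supp\bbw_{in}$ and $\Pi\bbw_{in}=\bbw_{in}$. For (2), take $\bbx=\bbw^*$ and recall that $\bbw_\infty\in\cS$.
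\end{proof}

This completes the proof of Theorem \ref{T2.1}. The following remarks are not needed for it.

\begin{remark}\label{R3.4}
We compare the result and its proof with those of \cite{B-H-K}.
\begin{itemize}
\item The hypotheses are weaker. We need neither boundedness nor Lipschitz continuity of $L$, no moment of $\bbw_{in}$, and no condition \eqref{small}. If $d\ge2$ and $C_L\Var(\bbw_{in})>0$, that condition fails for all large $\beta$: after multiplication by $e^{\beta L^*}$, its left side is at most $1$ and its right side is linear in $\beta$. The analogous restriction is noted in \cite[Remark 3.1]{H-J-K}.

\item The conclusion is stronger. The error term constructed in \cite{B-H-K} is at least $\beta^{-1}\log(1/\varepsilon)>0$, while ours is zero.

\item The proof in \cite{B-H-K} passes through the inequality
\begin{equation}\label{gibbs}
\bbe\big[e^{-\beta L(\bbw_\infty)}\big]\ge\varepsilon\,\bbe\big[e^{-\beta L(\bbw_{in})}\big].
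\end{equation}
It is derived from \cite[Corollary 3.3]{B-H-K}, whose proof treats $\bar\bbw_n$ as an unweighted mean of $d$ particles, and it can fail under \eqref{small}. Take $d=1$, $N=2$, $\cS=[-1,1]$, $L(w)=\max\{1-|w|,0\}$, and $\bbw_{in}=\pm1$ with equal probabilities. Then \eqref{small} holds for every $\varepsilon$. Particles that start together never move. Particles that start at opposite points stay opposite by symmetry, so their limit is $0$. Thus \eqref{gibbs} reads $(1+e^{-\beta})/2\ge\varepsilon$, which is false for $\varepsilon$ near $1$.

Inequality \eqref{gibbs} does hold if $(d-1)/d$ is replaced by $N-1$ in \eqref{small}. Indeed, $e^{-\beta L}$ is $\beta C_Le^{-\beta L^*}$-Lipschitz, and \eqref{near} with $a\le\lambda h+\sigma\sqrt h$ and $q\le e^{-hm/2}$ gives
\[
\bbe\|\bbw_\infty-\bbw_0^1\|\le(N-1)\,\frac{\lambda h+\sigma\sqrt h}{1-e^{-hm/2}}\sqrt{2\Var(\bbw_{in})}.
\]

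\item Theorems \ref{T2.1} and \ref{T3.3} both describe the best outcomes that have positive probability, and not a typical run. In the example above, all hypotheses hold, yet $\bbw_\infty$ maximizes $L$ with probability $1/2$ for every $\beta$. Our proof uses only that $\bar\bbw_n$ is an $\mathcal F_n$-measurable convex combination of the particles, so the estimate does not measure any benefit of taking $\beta$ large.
\end{itemize}
\end{remark}

\begin{remark}\label{R3.5}
We check that the two implicit assumptions cannot be dropped from Theorem \ref{T2.1}.
\begin{itemize}
\item Without the bound on $h$, the limit need not exist. Take $\cS=\bbr$, $\lambda=h=1$, $\sigma^2=3/2$ and $\eta_n=\pm1$. Then $2\lambda>\sigma^2$, but $|\bbw_n^1-\bbw_n^2|=\sigma^n|\bbw_0^1-\bbw_0^2|$.

\item For infeasible initial data, \eqref{goal} can fail, although \eqref{main} and assertion (2) of Theorem \ref{T3.3} remain valid. Take $\cS=[0,1]$, $L(w)=\max\{1-|w-1|,0\}$ and $\bbw_{in}\equiv2$. Then $\bbw_\infty=1$ for every $\beta$, so $L(\bbw_\infty)=1$ while $L(\bbw_{in})=0$.
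\end{itemize}
\end{remark}

\section{Financial Application}\label{sec:4}

In \cite[Section 4]{B-H-K}, the algorithm is applied to Markowitz's portfolio problem \cite{M}. Consider $d$ assets with mean return vector $\bm\mu$ and a positive definite covariance matrix $\bm\Sigma$. The aim is to maximize the Sharpe ratio over the simplex:
\[
R(\bbw):=\frac{\bbw^\top\bm\mu}{\sqrt{\bbw^\top\bm\Sigma\bbw}},\qquad\cS:=\Big\{\bbw\in[0,1]^d:\ \sum_{l=1}^dw^l=1\Big\}.
\]
The particles there start from projected Gaussian samples. Theorem \ref{T3.3} covers this initialization with no restriction on its variance or on $\beta$.

\begin{corollary}
Assume \eqref{par}, let $L=-R\circ\Pi$, and let the $\bbw_0^i$ be independent copies of $\Pi\mathbf g$, where $\mathbf g$ is a nondegenerate Gaussian vector. Then, for all $N\ge1$ and $\beta>0$,
\[
\esssup R(\bbw_\infty)=\max_{\bbw\in\cS}R(\bbw).
\]
\end{corollary}

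\begin{proof}
The function $L$ is continuous and has a minimizer $\bbw^*$ on the compact set $\cS$. Since $\|\Pi\mathbf g-\bbw^*\|\le\|\mathbf g-\bbw^*\|$, we have $\bbw^*\in\supp\Pi\mathbf g$. Now apply Theorem \ref{T3.3}(2).
\end{proof}

\end{document}
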